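# Fractional Photon Numbers in a Finite Tomographic Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic reconstruction of a bosonic mode estimates the characteristic function on a bounded window of settings and supplies its tail by hand. We ask whether data that pass every positivity test inside the window can always be completed to a quantum state. The answer is negative for every bounded window, even if the data may be altered outside an arbitrarily small neighbourhood of the origin. The obstruction is the integrality of the photon number. A window enforces integrality up to a sharp threshold, equal to $(\mu_{\max}^2+\nu_{\max}^2)/8$ for a rectangle and $R^2/6$ for a disc. Above the threshold it admits almost exact number states with any real photon number. We also find the optimal repair. Kernel smoothing turns data that are positive up to radius $L$ into a state, with error $O(r^2/L^2)$ up to radius $r$. Once $r$ exceeds an absolute constant, no procedure achieves a better order.

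---

*Introduction.* A state $\rho$ of one mode is described by its tomogram $\mathcal W(x|\mu,\nu)$, the probability density of the quadrature $\mu q+\nu p$. Equivalently, it is described by the characteristic function (CF)

$$\phi_\rho(\alpha)=\int \mathcal W(x|\mu,\nu)e^{ix}dx=\operatorname{tr}[\rho D(\alpha)],\qquad \alpha=\frac{-\nu+i\mu}{\sqrt2}.$$

Here $D(\alpha)=e^{\alpha a^\dagger-\bar\alpha a}$ and $D(\alpha)D(\beta)=e^{i[\alpha,\beta]}D(\alpha+\beta)$, with $[\alpha,\beta]=\operatorname{Im}(\alpha\bar\beta)$.

The kernel quantum state estimation of Markovich, Liu and Tura [1] estimates the CF for $|\mu|\le\mu_{\max}$, $|\nu|\le\nu_{\max}$, and attaches a parametric tail. The criterion for a CF to define a state, also discussed there, involves the whole plane. We use it in the form of the quantum Bochner theorem [2,3]. A function $\phi$ is the CF of a state if and only if $\phi(0)=1$, $\phi$ is continuous at $0$, and

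$$\Big(e^{-i[\alpha_j,\alpha_k]}\phi(\alpha_k-\alpha_j)\Big)_{j,k}\ge0 \tag{1}$$

for every finite set $\{\alpha_j\}$. Only some of these conditions can be imposed on a windowed estimate. If all of those hold, is there a tail that makes the estimate physical?

A *window* is an open convex set $\Omega=-\Omega\subset\mathbb C$ containing $0$. A *test set* is a set $S$ with $S-S\subset\Omega$. A continuous function $\phi$ on $\Omega$ with $\phi(0)=1$ is *$\Omega$-positive* if (1) holds on all finite test sets.

For bounded $\Omega$, let $r_\Omega$ be its inradius. Its *Jung radius* $J$ is the supremum, over finite test sets, of the radius of the smallest enclosing disc.

In this Letter we show that $J$ determines how far a window can see that $N=a^\dagger a$ has integer spectrum. If $\phi$ is smooth, its derivatives at $0$ assign an expectation $\omega(P)$ to each polynomial $P$ in $a,a^\dagger$. For $\lambda\ge0$ put

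$$V_\Omega(\lambda)=\inf\big\{\omega\big((N-\lambda)^2\big):\ \phi\text{ smooth and }\Omega\text{-positive}\big\}.$$

For true states the infimum is $d^2$, where $d=\operatorname{dist}(\lambda,\mathbb Z)$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1** (Integrality threshold). *For every bounded window and every $\lambda\ge0$,*

$$d^2-Ce^{-c(r_\Omega/J)^2(J-\sqrt\lambda)^2}\le V_\Omega(\lambda)\le d^2\qquad\text{if }\sqrt\lambda\le J, \tag{2}$$

$$0\le V_\Omega(\lambda)\le Ce^{-(\sqrt\lambda-J)^2}\qquad\text{if }\sqrt\lambda\ge J. \tag{3}$$

For a window of fixed shape, $V_\Omega$ therefore falls from its quantum value to almost zero as $\sqrt\lambda$ crosses an interval of bounded length around $J$. We use this to classify the windows on which completion is always possible (Theorem 2). We then find the order of the smallest change that makes windowed data physical (Theorem 3).

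The classical version of our question is the extension problem for positive definite functions. Extension always exists from an interval [4], can fail from a square [5], and always exists for radial functions on a disc [6]. Jorgensen [7] reports extension results for rotation-invariant functions on cylindrical neighbourhoods in the Heisenberg group; we return to these below. For the quantum conditions (1), a countable reformulation is given in Ref. [8].

The closest quantum obstructions concern moments. A functional that is positive on squares of polynomials in $a,a^\dagger$ need not come from a state [9], and $(N-1)(N-2)$ is not a sum of such squares [10]. Consequences for semidefinite hierarchies are studied in Refs. [11,12]. These results involve only Taylor coefficients at the origin, whereas (1) tests finite displacements. Fractional particle numbers also appear in sum-of-squares lower bounds for Boolean and fermionic systems [13,14]. To our knowledge, the threshold in Theorem 1 and the lower bound in Theorem 3 are new. All proofs are in the Supplemental Material.

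*Fractional Number States.* A number state occupies a ring of radius $\sqrt\lambda$ in phase space. Its phase winds by $2\pi\lambda$ around the ring, and single-valuedness makes $\lambda$ an integer. We remove this constraint by placing an Aharonov–Bohm flux at the centre. This device is due to Nelson [15] and Reeh [16], who used it to produce non-integrable commutation relations.

The additional observation is that a test set can detect the flux only by surrounding it. Test sets cannot surround a hole of radius greater than $J$, so (1) holds exactly. For a ring of radius less than $J$, a single inscribed triangle or diameter is enough to recover the full bound $d^2$, up to the error in (2).

For the rectangle $|\mu|<\mu_{\max}$, $|\nu|<\nu_{\max}$, the extremal test sets are diagonals. For the disc $\mu^2+\nu^2<R^2$ they are equilateral triangles, by Jung's theorem that a planar set of diameter $1$ lies in a disc of radius $1/\sqrt3$. The threshold photon numbers are thus

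$$J^2_{\rm rectangle}=\frac{\mu_{\max}^2+\nu_{\max}^2}{8},\qquad J^2_{\rm disc}=\frac{R^2}{6}.$$

*Completion of Windowed Data.* An unbounded window is a strip or the whole plane. These are the only windows on which positivity guarantees a physical tail.

**Theorem 2** (Completable windows).

*(a) If $\Omega$ is unbounded, every $\Omega$-positive function is the restriction of the CF of a state.*

*(b) If $\Omega$ is bounded, there is a homogeneous, phase-independent family of probability densities $\mathcal W(x|\mu,\nu)$ whose CF is smooth on $\Omega$ and $\Omega$-positive, but does not agree with the CF of any state on any neighbourhood of the origin.*

Part (a) adapts the chordal completion argument of Bakonyi and Timotin [17]. Part (b) says that no bounded window, however large, certifies even the data closest to the origin.

In particular, Rudin's radial extension theorem [6] fails for quantum CFs. Applying (b) to $e^{it}\phi(\alpha)$ shows that rotation invariance alone does not give extension from the cylinder (disc) $\times$ (centre) in the Heisenberg group. We have not compared this setting with the precise hypotheses of Ref. [7], whose results we do not use.

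*Optimal Kernel Repair.* Since exact completion can fail, we ask how much the data must be changed. Write $B_L=\{|\alpha|<L\}$, and for $r\le L$ define

$$\delta(r,L)=\sup_{\phi\ B_L\text{-positive}}\ \inf_\rho\ \sup_{|\alpha|<r}|\phi(\alpha)-\phi_\rho(\alpha)|.$$

The estimator of Ref. [1] multiplies the empirical CF by the CF of a smoothing kernel. The same operation, with bandwidth $1/L$, is an optimal repair.

**Theorem 3** (Optimality of kernel smoothing). *There is a classical CF $m$, supported in $B_1$, such that $m(\alpha/L)\phi(\alpha)$ is the CF of a state whenever $\phi$ is $B_L$-positive. It gives $\delta(r,L)\le Cr^2/L^2$ for all $r\le L$. Conversely, there is an absolute constant $r_0$ such that*

$$\delta(r,L)\ge c\,r^2/L^2\qquad\text{for }r_0\le r\le L.$$

The lower bound holds against all states. Neither a higher-order kernel nor a nonlinear fit can improve the quadratic error in the worst case while returning a state.

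There is also a dual statement. Let $H=\int D(\alpha)\,d\sigma(\alpha)$ be self-adjoint, where $\sigma$ is a measure on $B_r$ of total variation at most one. Minimizing $\int\phi\,d\sigma$ over $B_L$-positive $\phi$ bounds the ground energy of $H$ from below. For $r_0\le r\le L$, the worst-case error of this bound is $\Theta(r^2/L^2)$.

*Conclusions.* Positivity in a bounded tomographic window never guarantees a physical completion. Such a window enforces the quantization of the photon number below the square of its Jung radius and loses it above. Kernel smoothing restores physicality at the optimal order. We have not determined the profile of $V_\Omega$ inside the transition interval, or the order of $\delta(r,L)$ for $r<r_0$.

---

# Supplemental Material

## S1. Positivity in a Window

### 1.1. Operators with Compact Support

For a compactly supported distribution $f$, let $W(f)=\int f(\alpha)D(\alpha)\,d^2\alpha$, acting on Schwartz space. We call $\operatorname{supp}f$ the support of $W(f)$. The support of a product lies in the sum of the supports, and taking the adjoint reflects the support. Polynomials in $a,a^\dagger$ are supported at $0$. For Schwartz $f$ we have the standard identities

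$$\operatorname{tr}W(f)=\pi f(0),\qquad \|W(f)\|_{\rm HS}^2=\pi\|f\|_2^2,\qquad D(\beta)D(\alpha)D(\beta)^\dagger=e^{2i[\beta,\alpha]}D(\alpha). \tag{S1}$$

Let $\phi$ be smooth and $\Omega$-positive. For $f$ supported in $\Omega$, set $\omega(W(f))=\int f\phi$.

If $S$ is a compact test set, then so is a small closed neighbourhood of $S$. By mollification and Riemann sums, (1) implies that $\langle X,Y\rangle_\omega=\omega(X^\dagger Y)$ is a positive semidefinite form on the operators supported in $S$. We write $\|X\|_\omega$ for its seminorm. Below, Hilbert space geometry is applied only to operators supported in a common test set.

**Lemma 1.** *Let $E=W(f)$, with $f\in C_c^\infty$ supported in a test set, and let $P$ be a polynomial. Then $\|ED(\beta)^\dagger P\|_\omega^2$ is a Schwartz function of $\beta$, and*

$$\frac1\pi\int\|ED(\beta)^\dagger P\|_\omega^2\,d^2\beta=\|E\|_{\rm HS}^2\,\omega(P^\dagger P).$$

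*Proof.* Write $E^\dagger E=W(g)$ with $g\in C_c^\infty(\Omega)$. By (S1), the function in question is

$$\int g(\alpha)\,\omega(P^\dagger D(\alpha)P)\,e^{2i[\beta,\alpha]}d^2\alpha.$$

This is the Fourier transform of a test function. Its integral is $\pi^2g(0)\omega(P^\dagger P)$, and $\pi g(0)=\|E\|^2_{\rm HS}$. ∎

### 1.2. Proof of Theorem 2(a)

For the whole plane this is the quantum Bochner theorem, so let $\Omega$ be a strip. Join $\alpha$ and $\beta$ when $\beta-\alpha\in\Omega$. On every finite set this gives an interval graph, which is chordal.

We use the following theorem [18]. If a partial Hermitian matrix has a specified diagonal, a chordal pattern, and positive semidefinite fully specified principal submatrices, then it has a positive semidefinite completion.

Let $\mathcal K$ be the set of positive semidefinite kernels $k$ on $\mathbb C\times\mathbb C$ such that

$$k(\alpha,\beta)=e^{-i[\alpha,\beta]}\phi(\beta-\alpha)\qquad\text{for }\beta-\alpha\in\Omega.$$

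All entries of such kernels, and of the finite completions, have modulus at most one. By Tychonoff's theorem, $\mathcal K$ is nonempty, convex, and compact for pointwise convergence.

The maps

$$k(\alpha,\beta)\mapsto e^{i[\gamma,\beta-\alpha]}k(\alpha+\gamma,\beta+\gamma),\qquad\gamma\in\mathbb C,$$

are continuous and affine, commute, and preserve $\mathcal K$. By the Markov–Kakutani theorem they have a common fixed point $k$. Taking $\gamma=-\alpha$ gives $k(\alpha,\beta)=e^{-i[\alpha,\beta]}k(0,\beta-\alpha)$. Thus $k(0,\cdot)$ extends $\phi$, is continuous at $0$, and satisfies (1) everywhere. It is the CF of a state. ∎

## S2. Characteristic Functions with a Hidden Flux

### 2.1. The General Construction

On functions of $\beta=be^{i\theta}$, the operators

$$(T_\alpha\Psi)(\beta)=e^{i[\alpha,\beta]}\Psi(\beta-\alpha)$$

obey the same multiplication law as $D(\alpha)$. Their annihilation, creation and number operators are

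$$A=\tfrac\beta2+\partial_{\bar\beta},\qquad A^\dagger=\tfrac{\bar\beta}2-\partial_\beta,\qquad A^\dagger A=-\tfrac14\Delta+\tfrac i2\partial_\theta+\tfrac14b^2-\tfrac12. \tag{S2}$$

We now allow $\Psi$ to be multivalued, with $\Psi(b,\theta+2\pi)=\zeta\Psi(b,\theta)$ and $|\zeta|=1$. Assume that $\Psi$ is smooth, decreases rapidly with all its derivatives, and has $\int|\Psi|^2d^2\beta=1$. Define

$$\phi_\Psi(\alpha)=\int\overline{\Psi(\beta)}\,e^{i[\alpha,\beta]}\,\Psi(\beta-\alpha)\,d^2\beta, \tag{S3}$$

where the branch at $\beta-\alpha$ is obtained by continuation along the segment from $\beta$. This segment misses $0$ for almost every $\beta$, and the integrand does not depend on the initial branch.

**Lemma 2.** *Let $\Omega$ be bounded, and suppose $\Psi=0$ for $b\le J_1$, where $J_1>J$. Then:*

1. *$\phi_\Psi$ is smooth on $\Omega$, and $\omega(P^\dagger P)=\|P(A,A^\dagger)\Psi\|_2^2$ for every polynomial $P$;*
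2. *$\phi_\Psi$ is $\Omega$-positive;*
3. *for each $\alpha\ne0$, the function $t\mapsto\phi_\Psi(t\alpha)$ on $\mathbb R$ is the CF of a probability density.*

*Proof.* (1) Every $\alpha\in\Omega$ has $|\alpha|\le2J$, because $\{0,\alpha\}$ is a test set. If a segment of this length contains $0$, one of its endpoints has modulus less than $J_1$. The integrand then vanishes near that value of $(\alpha,\beta)$. Hence the integrand is smooth, and we may differentiate under the integral.

Near $\alpha=0$, the derivative that produces a polynomial in $a,a^\dagger$ from $D(\alpha)$ produces the same polynomial in $A,A^\dagger$ from $T_\alpha$. Integration by parts is valid because $\overline{\Psi_1}\Psi_2$ is single-valued whenever $\Psi_1,\Psi_2$ have the same factor $\zeta$. This gives the formula.

(2) Let $\{\alpha_j\}$ be a finite test set. A change of variables gives

$$e^{-i[\alpha_j,\alpha_k]}\phi_\Psi(\alpha_k-\alpha_j)=\int\overline{e^{i[\alpha_j,\beta]}\Psi(\beta-\alpha_j)}\;e^{i[\alpha_k,\beta]}\Psi(\beta-\alpha_k)\,d^2\beta,$$

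with continuation along the segment between the two arguments.

Fix $\beta$. The points $x_j=\beta-\alpha_j$ form a test set, so $|x_j-x_*|\le J$ for some $x_*$. If $\Psi(x_j)\neq0$, then $|x_j|>J\ge|x_j-x_*|$, and therefore $\operatorname{Re}(x_j\bar x_*)>0$.

All contributing points, and the segments between them, thus lie in one open half-plane that omits $0$. A single branch of $\Psi$ serves for all pairs. The integrand is then a positive semidefinite matrix of rank at most one.

(3) Choose a branch of $\Psi$ on each side of the line $\mathbb R\alpha$. This gives a single-valued $\Psi_1\in L^2$ with $\phi_\Psi(t\alpha)=\langle\Psi_1,T_{t\alpha}\Psi_1\rangle$ for all $t$. On each line parallel to $\alpha$, the group $T_{t\alpha}$ acts by translation times a character of $t$. Its spectral measure is therefore absolutely continuous. ∎

### 2.2. Proof of Eq. (3)

The inequality $V_\Omega\ge0$ holds because $N-\lambda$ is supported at $0$. The nearest Fock state gives $V_\Omega\le d^2\le1/4$. We may therefore assume that $s=\sqrt\lambda-J\ge2$.

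By (S2), the multivalued function

$$\Psi_\lambda=\bar\beta^\lambda e^{-|\beta|^2/2}=g(b)e^{-i\lambda\theta},\qquad g(b)=b^\lambda e^{-b^2/2},$$

satisfies $A^\dagger A\Psi_\lambda=\lambda\Psi_\lambda$. Let $\chi(b)$ be a translate of a fixed smooth step, equal to $0$ for $b\le J+1$ and to $1$ for $b\ge J+2$. Then

$$(A^\dagger A-\lambda)(\chi\Psi_\lambda)=-\tfrac14\Big[\chi''+\frac{\chi'}b+2\chi'\Big(\frac\lambda b-b\Big)\Big]\Psi_\lambda.$$

On the support of $\chi'$ we have $b\ge1$ and $x=\sqrt\lambda-b\in[s-2,s-1]$. Hence $0\le\lambda/b-b=x(2+x/b)\le s^2$ there.

The function $g$ has its maximum at $\sqrt\lambda$, and $(\log g)''=-1-\lambda/b^2$. It follows that

$$g(b)\le g(\sqrt\lambda)e^{-(\sqrt\lambda-b)^2}\quad(b\le\sqrt\lambda),\qquad g(b)\ge e^{-1}g(\sqrt\lambda)\quad(\sqrt\lambda\le b\le\sqrt\lambda+1).$$

Apply Lemma 2 to $\Psi=\chi\Psi_\lambda/\|\chi\Psi_\lambda\|_2$. Since $J+2\le\sqrt\lambda$, we obtain

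$$\omega\big((N-\lambda)^2\big)\le C\,\frac{J+2}{\sqrt\lambda}\,s^4e^{-2(s-2)^2}\le Ce^{-s^2}. \tag{S4}$$

This proves (3). ∎

### 2.3. Proof of Theorem 2(b)

Take a half-integer $\lambda$ so large that the bound (S4) is less than $1/4$. Let $\mathcal W(\cdot|\mu,\nu)$ be the density with CF $t\mapsto\phi_\Psi(t\alpha)$. This family is homogeneous by construction. Rotations multiply $\Psi$ by a constant phase, so $\phi_\Psi$ is radial and the family is phase-independent.

Suppose $\phi_\rho=\phi_\Psi$ near $0$. Smoothness at $0$ implies that $q$ and $p$ have finite moments of all orders in $\rho$. Polynomial expectations are then given by derivatives of the CF at $0$. Hence $\operatorname{tr}[\rho(N-\lambda)^2]<1/4$, contradicting $(N-\lambda)^2\ge1/4$. ∎

## S3. Integrality Below the Threshold

We prove the lower bound in (2). Let $\phi$ be smooth and $\Omega$-positive, and put

$$V=\omega\big((N-\lambda)^2\big),\qquad s=J-\sqrt\lambda,\qquad t=\frac{r_\Omega s}{9J},\qquad b_0=\sqrt\lambda+\frac s2.$$

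We must show that $d^2-V\le Ce^{-ct^2}$. We may assume that $V\le d^2$ and that $t$ exceeds a large absolute constant. Since $r_\Omega\le2J$, we then have $s\ge4t\ge16$.

### 3.1. Localization in Phase Space

Put $\Omega'=(1-\frac{s}{4J})\Omega$. Since $2t<r_\Omega s/(4J)$, convexity gives

$$\Omega'+\overline{B_{2t}}\subset\Omega. \tag{S5}$$

The vacuum projector is $W(\pi^{-1}e^{-|\alpha|^2/2})$. Multiply this Gaussian by a rescaled fixed cutoff, equal to $1$ on $B_{t/2}$ and supported in $B_t$. Normalize the resulting operator $K$ so that $\|K\|_{\rm HS}=1$.

Right multiplication of $W(f)$ by $a$ or $a^\dagger$ acts on $f$ as a first-order differential operator with coefficients of degree at most one. Also $|0\rangle\langle0|a^\dagger=0$. Only derivatives of the cutoff therefore contribute to $Ka^\dagger$ and $KN$, and

$$\eta:=\|KN\|_{\rm HS}+2\|Ka^\dagger\|_{\rm HS}\le Ce^{-t^2/10}\le1.$$

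Set $G(\beta)=KD(\beta)^\dagger$. Its support lies in $-\beta+\overline{B_t}$. By (S5), if $\beta$ ranges over a compact set whose differences lie in $\Omega'$, the operators $G(\beta)$ are supported in a common test set.

For a family $X(\beta)$, write

$$\langle\!\langle X\rangle\!\rangle(b)=\Big(\frac b\pi\int_0^{2\pi}\|X(be^{i\theta})\|_\omega^2\,d\theta\Big)^{1/2}.$$

Abbreviating $D^\dagger=D(\beta)^\dagger$, define

$$y=\langle\!\langle G\rangle\!\rangle,\qquad h=\langle\!\langle G(N-\lambda)\rangle\!\rangle,\qquad z=\langle\!\langle KND^\dagger\rangle\!\rangle+2\langle\!\langle Ka^\dagger D^\dagger\rangle\!\rangle.$$

Here and below, $G(N-\lambda)$ is the operator product. Lemma 1 gives

$$\int_0^\infty y^2\,db=1,\qquad\int_0^\infty h^2\,db=V,\qquad\int_0^\infty z^2\,db\le\eta^2. \tag{S6}$$

### 3.2. The Angular Inequality

The next lemma reduces to the circle inequality behind the magnetic Hardy inequality [19]. The difficulty is that the whole circle need not be a test set.

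**Lemma 3.** *For $0<b\le b_0$ we have $d\,y(b)\le h(b)+z(b)$.*

*Proof.* Let $F(\theta)=e^{i\lambda\theta}G(be^{i\theta})$. From $\partial_\theta D^\dagger=i(ND^\dagger-D^\dagger N)$ we get

$$F'=ie^{i\lambda\theta}\big(KND^\dagger-G(N-\lambda)\big).$$

By Minkowski's inequality it suffices to prove

$$\int_0^{2\pi}\|F'\|_\omega^2\,d\theta\ge d^2\int_0^{2\pi}\|F\|_\omega^2\,d\theta. \tag{S7}$$

On short arcs, $F$ takes values in one semi-inner-product space. Hence $\xi=\|F\|_\omega$ is periodic and Lipschitz, with $|\xi'|\le\|F'\|_\omega$. If $\xi$ has a zero, the Dirichlet inequality on an interval of length $2\pi$ gives $\int\xi'^2\ge\frac14\int\xi^2$, and (S7) follows.

Otherwise put $n=F/\xi$. Then $\|F'\|_\omega^2=\xi'^2+\xi^2\|n'\|_\omega^2$. We claim that

$$\int_0^{2\pi}\|n'\|_\omega\,d\theta\ge2\pi d. \tag{S8}$$

Choose a finite test set whose smallest enclosing disc has radius $J'>J-s/4$. Two or three of its points lie on the boundary of that disc and contain the centre in their convex hull. Move the centre to $0$ and scale by $b/J'\le1-s/(4J)$. This gives angles

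$$\theta_0<\dots<\theta_k=\theta_0+2\pi,\qquad k\in\{2,3\},$$

with consecutive gaps at most $\pi$, such that all differences of the points $be^{i\theta_j}$ lie in $\Omega'$.

For unit vectors supported in a common test set, let $\angle(X,Y)=\arccos\operatorname{Re}\langle X,Y\rangle_\omega$. Fix $j$ and let $\theta_*$ be the midpoint of $[\theta_j,\theta_{j+1}]$. For $0\le x\le(\theta_{j+1}-\theta_j)/2$, the chord joining the angles $\theta_*\pm x$ is parallel to the full chord and no longer than it. Its difference vector lies in $\Omega'$, so

$$\vartheta(x)=\angle\big(n(\theta_*-x),n(\theta_*+x)\big)$$

is defined.

As $\Omega'$ is open, the values of $n$ on two short arcs around $\theta_*\pm x$ are supported in a common test set. By the spherical triangle inequality, the local change of $\vartheta$ is at most the length traced by $n$ on these two arcs. Since $\vartheta(0)=0$, we conclude that

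$$\angle\big(n(\theta_j),n(\theta_{j+1})\big)\le\int_{\theta_j}^{\theta_{j+1}}\|n'\|_\omega\,d\theta.$$

The vectors $n(\theta_0),\dots,n(\theta_k)$ are also supported in a common test set. Moreover $n(\theta_k)=e^{2\pi i\lambda}n(\theta_0)$, so the angle between the first and the last is $2\pi d$. The triangle inequality proves (S8).

By (S8), there is a real function $\gamma$ with $0\le\gamma'\le\|n'\|_\omega$ that increases by exactly $2\pi d$ over one period. The scalar function $w=\xi e^{i\gamma}$ satisfies

$$|w|=\|F\|_\omega,\qquad |w'|\le\|F'\|_\omega,\qquad w(2\pi)=e^{2\pi id}w(0).$$

Its Fourier frequencies lie in $d+\mathbb Z$ and so have modulus at least $d$. Parseval's identity gives (S7). ∎

### 3.3. The Radial Inequality and Proof of Eq. (2)

It remains to show that little weight lies beyond $b_0$. Put $Y(b)=\int_b^\infty y^2$ and $H(b)=\int_b^\infty h^2$. For $b\le b_0$, Lemma 3 and (S6) give

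$$d^2\big(1-Y(b)\big)\le V-H(b)+2\sqrt V\eta+\eta^2.$$

Since $V\le d^2\le1/4$ and $\eta\le1$, this implies

$$(d^2-V)+H(b)\le\tfrac14Y(b)+2\eta\qquad(b\le b_0). \tag{S9}$$

Next we use the identities

$$b\,\partial_bD^\dagger=(\bar\beta a-\beta a^\dagger)D^\dagger,\qquad D^\dagger N=(N+\beta a^\dagger+\bar\beta a+b^2)D^\dagger.$$

Eliminating $\bar\beta aD^\dagger$ gives

$$\partial_bG=-\Big(b-\frac\lambda b\Big)G+\frac1b\big(G(N-\lambda)-KND^\dagger\big)-2e^{i\theta}Ka^\dagger D^\dagger.$$

Let $b_1=\sqrt\lambda+s/4$. For $b\ge b_1$ we have $b\ge1$ and $b-\lambda/b\ge s/4$. Therefore

$$(y^2)'\le\Big(1-\frac s2\Big)y^2+2y(h+z)\le\Big(3-\frac s2\Big)y^2+h^2+z^2.$$

Integrate from $b$ to infinity and use (S9) to bound $H$. For $b_1\le b\le b_0$ this yields

$$Y'\le\Big(3-\frac s2\Big)Y+H+\eta^2\le-\frac s4Y+3\eta.$$

Since $Y(b_1)\le1$ and $b_0-b_1=s/4$, Grönwall's inequality gives $Y(b_0)\le e^{-s^2/16}+\eta$. Substituting into (S9),

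$$d^2-V\le e^{-s^2/16}+3\eta\le Ce^{-t^2/10}.$$

This completes the proof of Theorem 1. ∎

## S4. Kernel Repair and Its Optimality

Fix a real radial function $u\in C_c^\infty(B_{1/2})$ with $\|u\|_2=1$.

### 4.1. The Upper Bound

This is the Fejér-type smoothing argument familiar from sum-of-squares hierarchies (see, e.g., Ref. [20]). Put

$$m(\alpha)=\int u(\beta)u(\beta-\alpha)\,d^2\beta.$$

It is a classical CF with compact support in $B_1$, and

$$0\le1-m(\alpha)=\tfrac12\|u-u(\cdot-\alpha)\|_2^2\le C|\alpha|^2.$$

For arbitrary points $\alpha_j$ we have

$$m\Big(\frac{\alpha_k-\alpha_j}L\Big)=\int u(\beta-\alpha_j/L)\,u(\beta-\alpha_k/L)\,d^2\beta.$$

For each $\beta$, the points with $u(\beta-\alpha_j/L)\ne0$ form a test set for $B_L$. Thus the matrix (1) of $m(\cdot/L)\phi$, extended by zero, is an integral of positive semidefinite matrices. This function is therefore the CF of a state. Since $|\phi|\le1$, it differs from $\phi$ by at most $Cr^2/L^2$ on $B_r$. ∎

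### 4.2. A Square of Wave Packets

Let $r_0\le r\le L$, with $r_0$ large. Choose $\ell\in[r/2,r-1]$ with $\ell^2\in2\pi\mathbb Z$. Then $D(\ell j)D(\ell k)=D(\ell(j+k))$ for $j,k\in\Lambda=\mathbb Z+i\mathbb Z$, and likewise for $T$. Put

$$M=16+\lceil L/\ell\rceil\le19L/r.$$

Let $\Gamma$ be the cycle formed by the $8M$ lattice points on the boundary of $[-M,M]^2$. Give the sign $-1$ to one edge adjacent to a corner, and the sign $+1$ to all other edges. Define

$$\Psi=(8M)^{-1/2}\sum_{k\in\Gamma}T_{\ell k}u.$$

We regard $\Psi$ as multivalued, with $\zeta=-1$. The cut runs from $0$ to infinity, avoids the packets, and crosses the square once, at the negative edge. The packets are disjoint and lie outside $B_L$. By Lemma 2, $\phi=\phi_\Psi$ is $B_L$-positive.

We shall show that every state is at distance at least $c/M^2$ from $\phi$ on $B_r$.

### 4.3. Edge Observables

The function $\phi_\tau(\alpha)=\langle u,T_\alpha u\rangle$ is the CF of a state $\tau$. It is smooth, real, radial, and compactly supported in $B_1$, and $\tau=W(\phi_\tau/\pi)$. For $j\in\Lambda$ and $v\in\{0,1,i\}$ put

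$$X_v(j)=D(\ell(j+v))\,\tau\,D(\ell j)^\dagger=\frac1\pi\int\phi_\tau(\alpha)\,e^{2i\ell[j,\alpha]}\,D(\ell v)D(\alpha)\,d^2\alpha. \tag{S10}$$

These operators are supported in a fixed compact subset of $B_r$.

Let $g_0$ be the indicator of $\Gamma$. For $v\ne0$, let $g_v(k)$ be the sign of $\{k,k+v\}$ if this is an edge of $\Gamma$, and zero otherwise. For $|\alpha|<1$, translation by $\ell v+\alpha$ can bring packet $k$ into contact only with packet $k+v$. Hence (S3) gives

$$\omega\big(D(\ell v)D(\alpha)\big)=\frac{\phi_\tau(\alpha)}{8M}\sum_kg_v(k)\,e^{-2i\ell[k,\alpha]}.$$

It follows that

$$\omega(X_v(j))=\frac1{8M}\sum_kg_v(k)\,p(j-k),\qquad p(k)=\frac1\pi\int\phi_\tau(\alpha)^2e^{2i\ell[k,\alpha]}d^2\alpha. \tag{S11}$$

Here $p(k)=\operatorname{tr}[\tau D(\ell k)\tau D(\ell k)^\dagger]\ge0$, and $p(0)=\operatorname{tr}\tau^2$ is a positive absolute constant. Smoothness of $\phi_\tau$ gives $p(k)\le C(\ell|k|)^{-6}$ for $k\ne0$.

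Fix a side of the square. Write the lattice line containing it as $j_x=j_0+xv$, with $v\in\{1,i\}$, $x\in\mathbb Z$, and corners at $x=\pm M$. Let $\sigma_x=-1$ if $\{j_x,j_{x+1}\}$ is the negative edge, and $\sigma_x=1$ otherwise. Define

$$Q_x=X_0(j_x)+X_0(j_{x+1})-\sigma_x\big(X_v(j_x)+X_v(j_x)^\dagger\big),\qquad n_x=\big||x|-M\big|.$$

By (S11),

$$\omega(Q_x)=\frac1{8M}\sum_kp(j_x-k)\big[g_0(k)+g_0(k+v)-2\sigma_xg_v(k)\big].$$

The bracket lies in $[0,4]$. It vanishes at $k=j_x$ whenever $\{j_x,j_{x+1}\}$ is an edge of $\Gamma$.

If $\sigma_x=1$, the bracket is nonzero only when $\{k,k+v\}$ is the negative edge or has exactly one end in $\Gamma$. In both cases the coordinate of $k$ along $v$ is within $1$ of $\pm M$, so $|j_x-k|\ge n_x-1$. If $\sigma_x=-1$, then $n_x\le1$. Summing the tail of $p$, we obtain

$$0\le\omega(Q_x)\le\frac{C}{M\ell^6(1+n_x)^4} \tag{S12}$$

for every edge of the side, and for every $x$ with $n_x\ge2$.

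### 4.4. The Lower Bound

Suppose $|\phi-\phi_\rho|\le\varepsilon$ on $B_r$. The Hilbert–Schmidt operators $f_j=\tau^{1/2}D(\ell j)^\dagger\rho^{1/2}$ satisfy

$$\|f_j\|_{\rm HS}^2=\operatorname{tr}[\rho X_0(j)],\qquad \Delta_x^2:=\|f_{j_x}-\sigma_xf_{j_{x+1}}\|_{\rm HS}^2=\operatorname{tr}[\rho Q_x].$$

By (S10) and (S11),

$$\|f_j\|_{\rm HS}^2\ge\frac{p(0)}{8M}-C\varepsilon\quad(j\in\Gamma),\qquad\Delta_x^2\le\omega(Q_x)+C\varepsilon. \tag{S13}$$

Adding the second bound over a whole side would cost $M\varepsilon$. A suitably weighted sum costs only $C\varepsilon$, because the side is straight.

To see this, let $w$ be a finitely supported weight that vanishes where $\sigma_x=-1$, and put $\hat w(\xi)=\sum_xw(x)e^{ix\xi}$. Summing (S10) along the line produces the factor $\hat w(2\ell[v,\alpha])$. Since $\ell\ge2$ and $\hat w$ is periodic,

$$\Big|\sum_xw(x)\big(\Delta_x^2-\omega(Q_x)\big)\Big|\le C\varepsilon\int_{B_1}\big|\hat w(2\ell[v,\alpha])\big|\,d^2\alpha\le C\varepsilon\,\|\hat w\|_{L^1(0,2\pi)}. \tag{S14}$$

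Let $\chi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $S=\lceil\sqrt M\rceil$, so that $2S\le M$, and choose

$$w(x)=\chi\Big(\frac x{2M}\Big)-\chi\Big(\frac{x-M}S\Big)-\chi\Big(\frac{x+M}S\Big).$$

Then $0\le w\le1$, with $w=0$ when $n_x\le S$ and $w=1$ when $|x|\le M-2S$. The Fourier series of each trapezoid is, up to a phase, twice one Fejér kernel minus another. Hence $\|\hat w\|_{L^1}\le18\pi$. Equations (S12) and (S14) give

$$\sum_{|x|\le M-2S}\Delta_x^2\le\frac C{M\ell^6S^3}+C\varepsilon\le\frac C{M^2\ell^6}+C\varepsilon.$$

Apply Cauchy–Schwarz to these edges. To the $O(\sqrt M)$ remaining edges of the side, apply (S12) and (S13) one at a time. Together these estimates give

$$\sum_{x=-M}^{M-1}\Delta_x\le\frac C{\ell^3\sqrt M}+C\sqrt{M\varepsilon}.$$

The product of the signs around $\Gamma$ is $-1$. By the triangle inequality, for any $j\in\Gamma$ the sum of the $\Delta_x$ over the four sides is at least $2\|f_j\|_{\rm HS}$. Combining this with (S13),

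$$\frac{p(0)}{8M}\le\frac C{\ell^6M}+CM\varepsilon.$$

For $r_0$ large enough, the first term on the right is at most half of the left side. Hence $\varepsilon\ge c/M^2\ge c\,r^2/L^2$, which completes the proof of Theorem 3. ∎

Finally, we prove the statement about ground energies. Its upper bound follows from Sec. 4.1. The argument above used only a fixed compact subset of $B_r$. On that subset, the Hahn–Banach theorem gives a measure $\sigma$ of total variation one such that

$$\operatorname{Re}\int(\phi_\rho-\phi)\,d\sigma\ge c\,r^2/L^2\qquad\text{for all states }\rho.$$

The self-adjoint part of $\int D(\alpha)\,d\sigma(\alpha)$ is the required Hamiltonian.
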